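# Masking and the minimax rate for a spatially inhomogeneous conditional tail index

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation, in mean absolute error, of a conditional tail index from $n$ independent heavy-tailed responses observed on a regular grid of $[0,1]^d$. The index takes values in $[\gamma_-,\gamma_+]$ and has smoothness $s\le 1$ only in mean of order $p\ge1$, so that it may have jumps and spikes. The slowly varying part of the tail is bounded, satisfies on average a second order condition with parameter $\rho<0$, and needs no regularity in the covariate. With $\kappa=\gamma_-/\gamma_+$, we construct an estimator whose risk is at most of order $n^{-r}$, where

$$\frac1r=\max\left\{2+\frac1{|\rho|}+\frac ds,\ \ \frac d{sp}\left(1+\frac{1-\kappa}{|\rho|}\right)\right\}.$$

This rate is minimax if $\kappa(1+|\rho|)<1$, or $p\ge2$, or $sp\ge d/5$. The second term comes from isolated heavy-tailed sites which mask their neighbours. Given $\rho$ and bounds on the other parameters, the rate is attained without knowing $s$, $p$ or $\kappa$. If the second term dominates, $sp\le1$ and $\kappa(1+|\rho|)<1$, then every estimator that pools the responses in a small ball of non-random radius loses a power of $n$.

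**Keywords:** Heavy-tailed distribution; Covariates; Minimax rate; Bounded variation; Masking.

**AMS Subject Classifications:** 62G32, 62G08, 62C20.

## 1 Introduction

Since Hill (1975), the index of a heavy tail has mostly been estimated from the largest order statistics. The best rate under a second order condition was found by Hall and Welsh (1984). Their result was refined by Drees (2001), and adaptive versions are due to Carpentier and Kim (2015) and Boucheron and Thomas (2015). When the index is a function $\gamma(x)$ of a covariate, the standard nonparametric methods apply an estimator of this kind to the responses observed near $x$; see Gardes and Girard (2008), Daouia *et al.* (2011), Goegebeur *et al.* (2014) and Gardes and Stupfler (2014). Specification tests for $\gamma(\cdot)$ are studied in Peng *et al.* (2026).

Our starting point is the work of Gardes, Guillou and Schorgen (2012), who integrate a kernel estimator of the conditional log-quantile function under a non-random design. Their theorem requires the *largest* oscillation of this function over a ball to be small. We ask what can be achieved when the oscillation of $\gamma(\cdot)$ is only small *on average*, as for a function of bounded variation.

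In ordinary regression with mean absolute error, nothing changes. Local averages still attain the rate $n^{-s/(2s+d)}$, which is already optimal for Hölder functions (Stone, 1982). Linear smoothers do fail on such classes under squared loss (Donoho and Johnstone, 1998; Sadhanala *et al.*, 2016), but that effect is absent for the loss used here.

For the tail index the answer is different. A threshold exceeded with probability $1/m$ at a site of index $\gamma_-$ is exceeded with probability of order $m^{-\kappa}$ at a site of index $\gamma_+$. A negligible proportion of the sites can therefore supply most of the extremes. The influence of the heaviest components on a pooled sample is familiar (Einmahl and He, 2023), and the Hill estimator can be protected against outliers by trimming (Bhattacharya *et al.*, 2019). We determine what this masking costs when $\gamma(\cdot)$ is to be estimated. Beyond an explicit boundary it changes the minimax exponent, which then depends on the range of $\gamma(\cdot)$. To our knowledge, this regime has not been identified before.

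Section 2 defines the estimators and Section 3 states the results. Functions of bounded variation are treated in Section 4. Section 5 contains the proofs.

## 2 A class of thinned Hill estimators

Let $N=2^J$, $n=N^d$ and $E=\{1/N,2/N,\dots,1\}^d$. The points of $E$ are called sites. We observe independent positive variables $Y_x$, $x\in E$, with continuous distribution functions. Let $q(\alpha,x)$ be the level that $Y_x$ exceeds with probability $\alpha$. We assume that, for $v\ge2$,

$$q(1/v,x)=v^{\gamma(x)}\ell(v,x),\qquad \ell(v,x)=c(x)\exp\int_2^v\frac{\Delta(w,x)}{w}\,dw, \tag{1}$$

where $\Delta(w,x)\to0$ as $w\to\infty$. Errors are measured by $\|f\|=n^{-1}\sum_{x\in E}|f(x)|$. An interval $I=[g_-,g_+]\subset(0,\infty)$ containing the values of $\gamma(\cdot)$ is given, and $\Pi$ is the projection onto $I$.

For $0\le j\le J$, let $\mathcal D_j$ be the partition of $E$ into dyadic cubes of $K_j=2^{jd}$ sites, called cubes of level $j$. The estimator depends on two powers of $2^d$, $m=K_{j_*}$ and $k$, with $2^dmk\le n$. It also depends on a number $\varepsilon\in(0,1/2]$ and on an integer $\Lambda\ge1$. We put $\Lambda_j=\Lambda(j+1)^2$.

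A *block* is a cube of level $j_*+1$, and a *window* is a dyadic cube made of $k$ blocks. In each block $B$, fix two distinct cubes $B'$ and $B''$ of level $j_*$ and proceed as follows.

**Thresholds.** Let $\widehat q_B$ be the $\lceil m^{1-\varepsilon}\rceil$-th largest response in $B'$. Set

$$g_B=\Pi\left(\frac{\log\widehat q_B}{\varepsilon\log m}\right),\qquad y_j=K_j^{g_B},\quad 0\le j\le j_*.$$

**Thinning.** Start from $S_0=\{x\in B'':Y_x>y_0\}$. For $j=1,\dots,j_*$, let

$$T_j=\{x\in S_{j-1}:Y_x>y_j\}.$$

Form $S_j$ by keeping, in each cube of level $j$, the first $\Lambda_j$ sites of $T_j$ in lexicographic order, or all of them if there are fewer.

**Averaging.** The block is *active* if $S_{j_*}\neq\emptyset$. In that case, let $X_B$ be the first site of $S_{j_*}$ and let $V_B=\log(Y_{X_B}/y_{j_*})$. On each window $Q$, the estimator is the constant

$$\widehat\gamma_Q=\Pi\left(\frac1{k_Q}\sum_{B\subset Q,\ B\text{ active}}V_B\right), \tag{2}$$

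where $k_Q$ is the number of active blocks in $Q$. If $k_Q=0$, we put $\widehat\gamma_Q=g_-$.

Thus (2) is a Hill estimator computed from selected exceedances. A cluster of heavy-tailed sites passes only a few representatives to the next level, and these are chosen without looking at how far they exceed the current threshold. The use of one statistic per block recalls Davydov *et al.* (2000).

## 3 Main results

Fix $d$, $I$, $\rho<0$, $A>0$, $L>0$, $s_0\in(0,1]$ and $p_0\ge1$. We call these the *fixed quantities*. Let $s\in[s_0,1]$, $p\in[1,p_0]$ and $g_-\le\gamma_-<\gamma_+\le g_+$. Write

$$R(v,x)=\int_v^\infty|\Delta(w,x)|\,\frac{dw}w .$$

The class $\mathcal C$ consists of all models (1) satisfying the following conditions.

**(A.1)** For all $x\in E$, $\gamma_-\le\gamma(x)\le\gamma_+$ and $|\log c(x)|+R(2,x)\le A$.

**(A.2)** For all $v\ge2$, $n^{-1}\sum_{x\in E}R(v,x)\le Av^\rho$.

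**(A.3)** For each coordinate vector $e_i$ and each integer $1\le a<N$,

$$\frac1n\sum_{x:\ x,\,x+ae_i/N\in E}\left|\gamma(x+ae_i/N)-\gamma(x)\right|^p\le L^p\left(\frac aN\right)^{sp}.$$

Condition **(A.2)** is a second order condition, imposed only on average. Condition **(A.3)** defines a ball of the Besov space $B^s_{p,\infty}$ on the grid. Nothing is assumed about the regularity of $c(\cdot)$ or $\Delta(v,\cdot)$.

Put $\kappa=\gamma_-/\gamma_+$ and

$$\frac1{r_1}=2+\frac1{|\rho|}+\frac ds,\qquad \frac1{r_2}=\frac d{sp}\left(1+\frac{1-\kappa}{|\rho|}\right),\qquad r=\min(r_1,r_2).$$

The minimax risk is $\mathcal R_n(\mathcal C)=\inf_{\widetilde\gamma}\sup_{\mathcal C}\mathbb E\|\widetilde\gamma-\gamma\|$, the infimum being over all estimators.

Take $\varepsilon=\min(1/2,|\rho|s_0/d)$. For small $\eta>0$, let $\widehat\gamma_\eta$ be the estimator (2) in which $m$ and $k$ are the largest powers of $2^d$ not exceeding $\eta^{-1/|\rho|}$ and $\eta^{-2}$ respectively.

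**Theorem 1.**

*i) There are constants $\Lambda$, $C_1$ and $\eta_0\in(0,2^{-d}]$, depending only on the fixed quantities, such that*

$$\sup_{\mathcal C}\mathbb E\|\widehat\gamma_\eta-\gamma\|\le C_1\eta\qquad\text{whenever } n^{-r}\le\eta\le\eta_0 .$$

*ii) One always has $\liminf n^{r_1}\mathcal R_n(\mathcal C)>0$. If*

$$\kappa(1+|\rho|)<1,\quad\text{or}\quad p\ge2,\quad\text{or}\quad sp\ge d/5, \tag{3}$$

*then $\liminf n^{r}\mathcal R_n(\mathcal C)>0$, and hence $\mathcal R_n(\mathcal C)\asymp n^{-r}$.*

There is no logarithmic gap between the two bounds. The exponent $r_1$ is the one expected for Hölder functions. Its lower bound combines the arguments of Hall and Welsh (1984) and Stone (1982), and we claim no novelty for it.

The exponent $r_2$ has the following origin. Condition **(A.3)** allows a proportion $n^{-sp/d}$ of isolated sites to have index $\gamma_+$. At level $1/m$ their share of the exceedances is $n^{-sp/d}m^{1-\kappa}$, while the second order bias is $m^\rho$. Both errors are deterministic, and $r_2$ balances them. The upper bound shows that wider spikes, which can occupy a much larger proportion of the grid, do no further harm. Masking determines the rate, that is $r_2<r_1$, exactly when

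$$1-\kappa>(p-1)|\rho|+\frac{sp}d(1+2|\rho|). \tag{4}$$

If (4) holds and (3) fails, we do not know the minimax exponent. This gap disappears when the bound in **(A.2)** is relaxed to $A(v^\rho+n^{-sp/d})$: the rate is then $n^{-r}$ for all values of the parameters.

The choice of $\eta$ can be left to the data, by a rule in the style of Goldenshluger and Lepski (2011). Let $C_2=C_1+1$, and let $\mathcal H$ be the set of powers of $2$ in $[n^{-1/(3+1/|\rho|)},\eta_0]$. Let $\widehat\eta$ minimize $\Gamma(\eta)+C_2\eta$ over $\mathcal H$, where

$$\Gamma(\eta)=\max_{\eta'\in\mathcal H,\ \eta'\ge\eta}\left(\|\widehat\gamma_\eta-\widehat\gamma_{\eta'}\|-2C_2\eta'\right)_+ .$$

**Corollary 1.** *The estimator $\widehat\gamma_{\widehat\eta}$ depends only on the data and the fixed quantities. For all $s$, $p$, $\gamma_-$, $\gamma_+$ as above, $\sup_{\mathcal C}\mathbb E\|\widehat\gamma_{\widehat\eta}-\gamma\|=O(n^{-r})$.*

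We now turn to the usual approach. Call an estimator *pooled* if there is a non-random $h_n\le1/8$ such that its value at each $x$ is a function of the order statistics of the responses within sup-norm distance $h_n$ of $x$. For this distance, the definition covers the estimators of Gardes and Girard (2008) and those of Gardes, Guillou and Schorgen (2012, Section 4), with any weight function. The number of order statistics and the bandwidth in the response may be selected from the pooled responses. Non-uniform kernels and data-driven radii are not covered.

**Theorem 2.** *Suppose that $sp\le1$ and $\kappa(1+|\rho|)<1$. Every sequence of pooled estimators $\widetilde\gamma$ satisfies*

$$\liminf n^{r_3}\sup_{\mathcal C}\mathbb E\|\widetilde\gamma-\gamma\|>0,\qquad\text{where}\quad\frac1{r_3}=\frac1{r_2}+1+\frac\kappa{|\rho|}.$$

Since $r_3<r_2$, under these assumptions pooling loses a power of $n$ throughout the region (4), and also in a region beyond it.

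Finally, masking is not an artefact of the averaging in **(A.2)**. Let $\mathcal C_u\subset\mathcal C$ be the subclass in which $R(v,x)\le Av^\rho$ at every site.

**Proposition 1.** *If $\kappa(1+|\rho|)<1$, then $\liminf n^{\min(r_1,r_4)}\mathcal R_n(\mathcal C_u)>0$, where $1/r_4=1/r_2-\kappa d/(sp)$.*

Theorem 1 i) gives an upper bound on $\mathcal C_u$. When $r_2<r_1$ the two exponents do not coincide, although their difference vanishes as $\kappa\to0$.

## 4 A particular case

When $s=p=1$, the triangle inequality reduces **(A.3)** to the case $a=1$. It is then a bound on the total variation of $\gamma(\cdot)$ over the grid, with the scaling of Sadhanala *et al.* (2016). The last alternative in (3) holds for $d\le5$, so Theorems 1 and 2 give the following statement.

**Corollary 2.** *Let $s=p=1$ and $d\le5$. For every $\rho<0$ and $\kappa\in(0,1)$, $\mathcal R_n(\mathcal C)\asymp n^{-r}$ with*

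$$\frac1r=d+\max\left\{2+\frac1{|\rho|},\ \frac{d(1-\kappa)}{|\rho|}\right\}.$$

*If $\kappa(1+|\rho|)<1$ and $(d-1)(1-\kappa)>|\rho|$, then every sequence of pooled estimators misses this rate by a power of $n$.*

In dimension one there is no masking. In the plane, pooling is suboptimal as soon as $\kappa+|\rho|<1$. The following table gives the exponents for $\rho=-1/2$ and $\kappa=1/5$.

| $d$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $1/r_1$ (without masking) | 6 | 7 | 8 | 9 |
| $1/r$ (minimax) | 6 | 7.8 | 10.4 | 13 |
| $1/r_3$ (bound for pooled estimators) | 6.6 | 9.2 | 11.8 | 14.4 |

## 5 Proofs

Throughout, $\beta=|\rho|$ and $\sigma=sp/d$, and $\overline\gamma_b$ is the mean of $\gamma(\cdot)$ over a cube $b$. The letter $C$ denotes a positive constant whose value may change. In the upper bounds it depends only on the fixed quantities, and $m$ is assumed to exceed a constant of the same kind. In the lower bounds it may depend on all the parameters of $\mathcal C$.

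### 5.1 Preliminary results

**Lemma 1.** *Under **(A.3)**, for $0\le j\le J$,*

$$\frac1n\sum_{b\in\mathcal D_j}\sum_{x\in b}|\gamma(x)-\overline\gamma_b|^p\le C\left(\frac{K_j}n\right)^{\sigma},\qquad \frac1n\sum_{b\in\mathcal D_j}\sum_{x\in b}|\gamma(x)-\overline\gamma_b|\le C\left(\frac{K_j}n\right)^{s/d}.$$

**Proof** – By Jensen's inequality, the first inner sum is at most $K_j^{-1}\sum_{x,x'\in b}|\gamma(x)-\gamma(x')|^p$. Go from $x$ to $x'$ by changing one coordinate at a time. Each ordered pair of sites of $b$ differing only in the $i$-th coordinate occurs as the $i$-th step for exactly $2^{j(d-1)}$ pairs $(x,x')$. By **(A.3)**, the first left-hand side is therefore at most

$$d^{p-1}\,2^{-j}\cdot 2d\sum_{a<2^j}L^p(a/N)^{sp}\le2d^pL^p(2^j/N)^{sp}.$$

The second bound follows by Hölder's inequality. ■

**Lemma 2.** *Assume **(A.1)**.*

*i) For $t\ge0$, $C^{-1}e^{-t/\gamma(x)}\le\mathbb P(\log Y_x>t)\le Ce^{-t/\gamma(x)}$.*

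*ii) Let $t\ge A+g_+\log2$. Conditionally on $\log Y_x>t$,*

$$\log Y_x-t=\gamma(x)W+\zeta,\qquad|\zeta|\le R\big(e^{(t-A)/\gamma(x)},x\big)\le A,$$

*where $W$ is standard exponential.*

**Proof** – Write $\log Y_x=\varphi(U)$, where $U$ is standard exponential and $\varphi(u)=\log q(e^{-u},x)$ is strictly increasing. For $u\ge\log2$, $\varphi$ is continuous and $|\varphi(u)-\gamma(x)u|\le A$. This gives i). In ii), $u=\varphi^{-1}(t)$ satisfies $u\ge(t-A)/\gamma(x)\geq\log 2$. Take $W=U-u$ and $\zeta=\int_u^U\Delta(e^w,x)\,dw$. ■

We next measure the irregularity of a block. Let $\delta=\varepsilon g_-$. A cube $b$ of level $i\le j_*$ is *marked* if

$$|\overline\gamma_b-\overline\gamma_{b^+}|>\frac{\delta}{2(i+1)^2},$$

where $b^+$ is the cube of level $i+1$ containing $b$. Let $N_i(B)$ be the number of marked cubes of level $i$ in the block $B$, and let $o_B$ be the mean of $|\gamma(x)-\overline\gamma_B|$ over $B$. Define

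$$\Omega_B=m^\varepsilon o_B\log m+\sum_{i=0}^{j_*}(i+1)^2\left(\frac{K_i}m\right)^\kappa N_i(B).$$

A site $x\in B$ is *typical* if $|\gamma(x)-\overline\gamma_B|\le1/\log m$. By Markov's inequality,

$$\#\{x\in B:\ x\text{ atypical}\}\le2^dm\,o_B\log m\le2^dm^{1-\varepsilon}\Omega_B. \tag{5}$$

Moreover, a site with $|\gamma(x)-\overline\gamma_B|>\delta$ lies in a marked cube. Indeed, $\gamma(x)-\overline\gamma_B$ is the sum of the increments $\overline\gamma_b-\overline\gamma_{b^+}$ over the cubes $b\ni x$ of levels $0,\dots,j_*$, and $\sum_{i\ge0}(i+1)^{-2}<2$.

**Lemma 3.** *The average of $\Omega_B$ over all blocks is at most*

$$C\left\{m^{2\varepsilon}(m/n)^{s/d}+n^{-\sigma}m^{1-\kappa}\right\}.$$

**Proof** – The first term of $\Omega_B$ is handled by the second bound of Lemma 1. By Jensen's inequality and the first bound,

$$\frac{K_i}n\sum_{b\in\mathcal D_i}|\overline\gamma_b-\overline\gamma_{b^+}|^p\le C(K_i/n)^\sigma.$$

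Hence at most $C(i+1)^{2p}(n/K_i)^{1-\sigma}$ cubes of level $i$ are marked. There are $n/(2^dm)$ blocks, so the average of the second term is at most

$$Cn^{-\sigma}m^{1-\kappa}\sum_{i=0}^{j_*}(i+1)^{2p+2}K_i^{\kappa+\sigma-1}\le Cn^{-\sigma}m^{1-\kappa}\max\{1,m^{\kappa+\sigma-1+\varepsilon}\},$$

where we used $(i+1)^{2p+4}\le CK_i^\varepsilon$. Since $\sigma\ge s/d$ and $m\le n$, the result follows. ■

**Lemma 4.** *If $\Omega_B\le2^{-d-2}$, then with probability at least $1-2e^{-\sqrt m/C}$,*

$$|g_B-\overline\gamma_B|\le C/\log m. \tag{6}$$

**Proof** – Let $\mu=m^{1-\varepsilon}\ge\sqrt m$ and $t^\pm=\overline\gamma_B(\varepsilon\log m\pm H)$, where $H$ is a constant. By (5), at most $\mu/4$ sites of $B'$ are atypical. For a typical site, Lemma 2 i) gives

$$\mathbb P(\log Y_x>t^+)\le Cm^{-\varepsilon}e^{-Hg_-/g_+},\qquad\mathbb P(\log Y_x>t^-)\ge C^{-1}m^{-\varepsilon}e^{Hg_-/g_+},$$

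with $C$ independent of $H$. Choose $H$ so that the expected number of typical sites of $B'$ with $\log Y_x>t^+$ is at most $\mu/4$, and that with $\log Y_x>t^-$ is at least $4\mu$. By Chernoff's bound, with the stated probability these two numbers are respectively at most $\mu/2$ and at least $2\mu$. Then $t^-<\log\widehat q_B\le t^+$, which implies (6). ■

The next lemma is the core of the upper bound. Thinning limits the expected contribution of a cube of $K$ sites to about $(K/m)^\kappa$. This is a Frostman condition of dimension $\kappa d$, and it is used as in trace inequalities for Sobolev spaces (Adams and Hedberg, 1996).

For an active block, Lemma 2 ii) allows us to write $V_B=\gamma(X_B)W_B+\zeta_B$.

**Lemma 5.** *The integer $\Lambda$ and a constant $\Omega_0>0$ can be chosen so that:*

*i) if $\Omega_B\le\Omega_0$, then $\mathbb P(B\text{ is active})\ge1/C$;*

*ii) for every block,*

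$$\mathbb E\left[\mathbb 1_{\{B\text{ active}\}}\big(|\gamma(X_B)-\overline\gamma_B|+|\zeta_B|\big)\right]\le C\Big\{\Omega_B+m^\rho+\frac1m\sum_{x\in B}R(m/C,x)\Big\}.$$

**Proof** – Assume first that $\Omega_B\le2^{-d-2}$, and condition on a value of $g_B$ satisfying (6). This does not affect the responses in $B''$. Until $\Lambda$ is chosen, no constant depends on it. Since $K_j\le m$, Lemma 2 i) gives, for $0\le i\le j\le j_*$,

$$\frac1{CK_j}\le\mathbb P(Y_x>y_j)\le\frac C{K_j}\qquad\text{if $x$ is typical}, \tag{7}$$

$$\mathbb P(Y_x>y_j)\le\frac{Cm^\varepsilon}{K_j}\qquad\text{if }|\gamma(x)-\overline\gamma_B|\le\delta, \tag{8}$$

$$\mathbb P(Y_x>y_j\mid Y_x>y_i)\le C\left(\frac{K_i}{K_j}\right)^\kappa\qquad\text{for all }x. \tag{9}$$

*Atypical sites.* Fix $1\le j\le j_*$ and a cube $b\subset B''$ of level $j$. We bound the expected number of atypical sites in $T_j\cap b$. There are three contributions.

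- By (8), each atypical site with $|\gamma(x)-\overline\gamma_B|\le\delta$ contributes at most $Cm^\varepsilon/K_j$. Every other atypical site lies in a marked cube.
- Let $b'\subset b$ be marked, of level $i<j$. The set $S_i$ is a function of the indicators $\mathbb 1_{\{Y_z>y_l\}}$, $z\in B''$, $l\le i$. Given these indicators, the response at a site of $S_i$ has its original law conditioned to exceed $y_i$. Since $T_j\subset S_i$ and $|S_i\cap b'|\le\Lambda_i$, (9) shows that $b'$ contributes at most $C\Lambda_i(K_i/K_j)^\kappa$.
- If $b$ is contained in a marked cube of level $i\ge j$, we use the deterministic bound $|T_j\cap b|\le2^d\Lambda_{j-1}\le2^d\Lambda_i$.

Let $\nu_j(b)$ be the sum of all these bounds. By independence, they remain valid conditionally on the response at any one typical site.

Now sum over $b$ and multiply by $K_j/m$. The first group gives at most $Cm^\varepsilon o_B\log m$, by (5). A marked cube of level $i<j$ gives at most $C\Lambda_iK_i^\kappa K_j^{1-\kappa}/m$. A marked cube of level $i\ge j$ contains $K_i/K_j$ cubes $b$ and gives at most $C\Lambda_iK_i/m$. Both quantities are at most $C\Lambda_i(K_i/m)^\kappa$. Therefore

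$$\frac{K_j}m\sum_{b}\nu_j(b)\le C\Lambda\Omega_B,\qquad1\le j\le j_*. \tag{10}$$

*Proof of i).* Let $x\in B''$ be typical, and let $b_j(x)$ be its cube of level $j$. Given $Y_x>y_{j_*}$, the site $x$ belongs to $S_{j_*}$ unless, for some $j$, the set $T_j\cap b_j(x)$ contains at least $\Lambda_j$ other sites. By (7) and Markov's inequality, this has conditional probability at most

$$\lambda_x=\sum_{j=1}^{j_*}\frac{C+\nu_j(b_j(x))}{\Lambda_j}.$$

By (10), $m^{-1}\sum_{x\in B''}\lambda_x\le C/\Lambda+C\Omega_B$. At least $m/2$ sites of $B''$ are typical. Hence the number $M_1$ of typical sites in $S_{j_*}$ satisfies, by (7),

$$\mathbb EM_1\ge C^{-1}-C/\Lambda-C\Omega_B.$$

Choose $\Lambda$ large and $\Omega_0\le2^{-d-2}$ small, so that $\mathbb EM_1\ge1/C$ when $\Omega_B\le\Omega_0$. Now $M_1$ is at most the number of typical sites with $Y_x>y_{j_*}$. This is a sum of independent Bernoulli variables whose total mean is at most $C$, so $\mathbb EM_1^2\le C$. The Cauchy–Schwarz inequality gives $\mathbb P(M_1\ge1)\ge1/C$. Lemma 4 removes the conditioning.

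*Proof of ii).* The random variable in ii) is at most $g_++A$. The bound is therefore trivial if $\Omega_B>\Omega_0$. Otherwise, the failure of (6) contributes at most $Ce^{-\sqrt m/C}\le Cm^\rho$.

Under (6), inequality (10) with $j=j_*$ shows that $B$ is active with $X_B$ atypical with probability at most $C\Omega_B$. A typical site $x$ equals $X_B$ with probability at most $C/m$. In that case $|\zeta_B|\le R(m/C,x)$, because $(g_B\log m-A)/\gamma(x)\ge\log m-C$. It remains to note that $m^{-1}\sum_{x\in B}|\gamma(x)-\overline\gamma_B|=2^do_B\le2^d\Omega_B$. ■

We now prepare the lower bounds. They rest on writing one law as two different contaminated laws, a standard device in robust statistics (see Chen *et al.*, 2018). Here the contaminating laws must themselves belong to the model.

For small $\eta>0$, put

$$m_\eta=\left(\frac{A\beta}{2\eta}\right)^{1/\beta},\qquad t_*=\gamma_-\log m_\eta.$$

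For $0\le\theta\le\eta$, let $F_\theta$ be the law on $[1,\infty)$ under which $\log Y$ has hazard rate $1/\gamma_-$ on $[0,t_*]$ and $1/(\gamma_-+\theta)$ afterwards. Let $G_1$ be the Pareto law with survival function $y^{-1/\gamma_+}$, $y\ge1$.

**Lemma 6.**

*i) The law $F_\theta$ has tail index $\gamma_-+\theta$ and satisfies $|\log c|+R(2)\le A$ and $R(v)\le Av^\rho/2$. Its Kullback–Leibler divergence from $F_0$ is at most $C\eta^{2+1/\beta}$.*

*ii) Let $\beta'>0$ satisfy $\kappa(1+\beta')<1$. Let $\pi\in(0,1)$ and $\vartheta=\eta m_\eta^{\kappa-1}/\pi$. If $\eta$ and $\vartheta$ are small enough, there is a law $G_0$ of the form (1), with tail index $\gamma_+$ and $c=1$, such that*

$$(1-\pi)F_0+\pi G_0=(1-\pi)F_\eta+\pi G_1, \tag{11}$$

$$R(v)\le C\vartheta\min\{1,(v/m_\eta^\kappa)^{-\beta'}\}. \tag{12}$$

**Proof** – For $F_\theta$ we have $c=2^{-\theta}$ and $\Delta(v)=-\theta\,\mathbb 1_{\{v\le m_\eta\}}$. The two bounds follow from $\log z\le z^\beta/\beta$. The laws $F_\theta$ and $F_0$ differ only on an event of probability $1/m_\eta$, on which $\log Y-t_*$ is exponential with mean $\gamma_-+\theta$ or $\gamma_-$. The divergence is thus at most $C\eta^2/m_\eta$.

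For ii), define $G_0=G_1+\frac{1-\pi}\pi(F_\eta-F_0)$. It has total mass one and satisfies (11). On the logarithmic scale it coincides with $G_1$ below $t_*$.

At $t_*+w$, $w>0$, the mean value theorem shows that the densities of $F_\eta$ and $F_0$, and also their survival functions, differ by at most

$$C\eta m_\eta^{-1}(1+w)e^{-w/(\gamma_-+\eta)}.$$

The survival function of $G_1$ at this point is $m_\eta^{-\kappa}e^{-w/\gamma_+}$, and $1/\gamma_->(1+\beta')/\gamma_+$. For small $\eta$, the density and the survival function of $G_0$ are therefore those of $G_1$ multiplied by factors $1+O(\vartheta e^{-\beta'w/\gamma_+})$. In particular, the density is positive for small $\vartheta$.

Now $\gamma_++\Delta(v)$ is the ratio of the survival function of $\log Y$ to its density, at the point where the survival function equals $1/v$. Hence $\Delta(v)=0$ for $v<m_\eta^\kappa$, and $|\Delta(v)|\le C\vartheta(v/m_\eta^\kappa)^{-\beta'}$ beyond. Integration gives (12). ■

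For $D\subset E$, let $\mathbb P_{0,D}$ assign the law $G_0$ to the sites of $D$ and $F_0$ to the others. Define $\mathbb P_{1,D}$ in the same way from $G_1$ and $F_\eta$.

**Lemma 7.**

*i) Suppose that $\kappa(1+\beta)<1$ and $|D|\le2\pi n$. If $\eta$ and $\vartheta$ are small enough, both models satisfy **(A.1)** and **(A.2)**.*

*ii) Let $D$ be random, with $|D|\le2\pi n$ and with both models always in a class $\mathcal C'$. Let $\widetilde\gamma$ be an estimator. Suppose that, at each site of a set $E'$, the two laws of $\widetilde\gamma(x)$, averaged over $D$, are at total variation distance at most $1/2$. Then*

$$\sup_{\mathcal C'}\mathbb E\|\widetilde\gamma-\gamma\|\ge\eta\left(\frac{|E'|}{4n}-2\pi\right).$$

**Proof** – Apply Lemma 6 with $\beta'=\beta$. Condition **(A.1)** holds for small $\vartheta$. The sites of $D$ add to the left-hand side of **(A.2)** at most

$$C\pi\vartheta m_\eta^{\kappa\beta}v^\rho=C\eta m_\eta^{\kappa(1+\beta)-1}v^\rho\le Av^\rho/2.$$

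This proves i).

For ii), put $u_i(x)=\min(\eta,|\widetilde\gamma(x)-\gamma_--i\eta|)$ for $i=0,1$. Under $\mathbb P_{i,D}$, the loss is at least $n^{-1}\sum_{x\in E'}u_i(x)-2\pi\eta$. Since $u_0+u_1\ge\eta$ and $0\le u_1\le\eta$, the expectations under the two averaged laws satisfy $\mathbb E_0u_0(x)+\mathbb E_1u_1(x)\ge\eta/2$ on $E'$. Averaging over $i$ concludes the proof. ■

### 5.2 Proofs of the main results

**Proof of Theorem 1 i)** – Call a window regular if at least half of its blocks satisfy $\Omega_B\le\Omega_0$. The proportion of irregular windows is at most $2/\Omega_0$ times the average of $\Omega_B$, and the error on them is at most $g_+$.

Blocks are independent. By Lemma 5 i) and Chebyshev's inequality, a regular window $Q$ therefore has $k_Q\ge k/C$ with probability at least $1-C/k$. On this event, with sums taken over the active blocks of $Q$,

$$|\widehat\gamma_Q-\overline\gamma_Q|\le\frac Ck\Big|\sum_B\gamma(X_B)(W_B-1)\Big|+\frac Ck\sum_B\big(|\gamma(X_B)-\overline\gamma_B|+|\zeta_B|+|\overline\gamma_B-\overline\gamma_Q|\big).$$

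Condition on the $g_B$ and on all the exceedance indicators used in the thinning. The active blocks and the $X_B$ are then known, and the $W_B$ are independent standard exponential variables. The first term thus has expectation at most $Ck^{-1/2}$.

Average the second term over the windows, using Lemma 5 ii), Lemma 3 and **(A.2)**. By Lemma 1, the averages of $|\overline\gamma_B-\overline\gamma_Q|$ and of $|\gamma(x)-\overline\gamma_Q|$ are at most $C(km/n)^{s/d}$. We obtain

$$\mathbb E\|\widehat\gamma-\gamma\|\le C\left\{k^{-1/2}+m^\rho+\left(\frac{km}n\right)^{s/d}+m^{2\varepsilon}\left(\frac mn\right)^{s/d}+n^{-\sigma}m^{1-\kappa}\right\}. \tag{13}$$

Now let $n^{-r}\le\eta\le\eta_0$, where $\eta_0\le2^{-d}$ is small enough for $m$ to exceed the required constant. Since $\eta\ge n^{-r_1}$,

$$km/n\le\eta^{-2-1/\beta}/n\le\eta^{d/s}\le\eta. \tag{14}$$

In particular $2^dkm\le n$, and the first three terms of (13) are $O(\eta)$. So is the fourth, by (14) and because $m^{2\varepsilon}\le\eta^{-2s/d}$. The last term is at most $\eta$ because $\eta\ge n^{-r_2}$. ■

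**Proof of Theorem 1 ii)** – *The exponent $r_1$.* Take $\eta=n^{-r_1}$, and let $h$ be the smallest power of $2$ with $Lh^s\ge4\eta$. Then $nh^d\asymp\eta^{-2-1/\beta}\to\infty$. Partition $[0,1]^d$ into cubes $Q$ of side $h$, and let $\chi_Q(x)=\min\{1,4\,\mathrm{dist}(x,Q^c)/h\}$.

For $\xi\in\{0,1\}^{h^{-d}}$, give the site $x$ the law $F_{\theta(x)}$, where $\theta=\eta\sum_Q\xi_Q\chi_Q$. We have

$$|\theta(x)-\theta(x')|\le\eta\min(1,4|x-x'|/h)\le L|x-x'|^s.$$

By Lemma 6 i), all these models belong to $\mathcal C_u$. Changing one $\xi_Q$ changes $\gamma$ by $\eta$ on a fixed proportion of the sites of $Q$. The Kullback–Leibler divergence between the two models is at most $Cnh^d\eta^{2+1/\beta}\le C$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $\mathcal R_n(\mathcal C_u)\ge\eta/C$.

*The exponent $r_2$.* We may assume (4), which implies $\sigma<1$. Each alternative in (3) then yields $\kappa(1+\beta)<1$. Indeed, if $p\ge2$, then $1-\kappa>\beta>\kappa\beta$. If $\sigma\ge1/5$, then $1-\kappa>(1+2\beta)/5>\beta/(1+\beta)$.

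Take $\pi=L^pn^{-\sigma}/(4\gamma_+^p)$. Fix a small $\vartheta$ and determine $\eta$ by $\eta m_\eta^{\kappa-1}=\vartheta\pi$. Then $\eta^{1+(1-\kappa)/\beta}\asymp n^{-\sigma}$, that is $\eta\asymp n^{-r_2}$.

If $|D|\le2\pi n$, the sum in **(A.3)** has at most $2|D|$ non-zero terms. Its left-hand side is thus at most $4\pi\gamma_+^p=L^pN^{-sp}$. Together with Lemma 7 i), this shows that $\mathbb P_{0,D}$ and $\mathbb P_{1,D}$ belong to $\mathcal C$.

Put each site in $D$ independently with probability $\pi$. By (11), the two resulting laws of the whole sample are equal. Since $n\pi\to\infty$, conditioning on $|D|\le2\pi n$ changes each of them by $o(1)$ in total variation. Lemma 7 ii) with $E'=E$ gives $\mathcal R_n(\mathcal C)\ge\eta/5$ for large $n$.

*The relaxed form of* **(A.2)**. If the bound is $A(v^\rho+n^{-\sigma})$, the extra term is absorbed by the last term of (13). For the lower bound under (4), repeat the preceding argument with any admissible $\beta'$ in Lemma 6 ii). By (12), the sites of $D$ add at most $C\pi\vartheta\le An^{-\sigma}$ to the left-hand side of **(A.2)** when $\vartheta$ is small. Condition (3) is then not needed. ■

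**Proof of Corollary 1** – For large $n$, let $\eta_*\le2n^{-r}$ be the smallest element of $\mathcal H$ that is at least $n^{-r}$. Put

$$\xi=\sum_{\eta\in\mathcal H,\ \eta\ge\eta_*}\left(\|\widehat\gamma_\eta-\gamma\|-C_2\eta\right)_+ .$$

For $\eta\ge\eta_*$, the loss $\|\widehat\gamma_\eta-\gamma\|$ has mean at most $C_1\eta$. It is an average of $n/(2^dkm)$ independent variables with values in $[0,g_+]$, so its variance is at most $C\eta km/n$. Since $(z-\eta)_+\le z^2/(4\eta)$, the corresponding term of $\xi$ has expectation at most $C\eta^{-2-1/\beta}/n$. Summing this geometric series and using (14), we get $\mathbb E\xi\le C\eta_*$.

The triangle inequality gives $\Gamma(\eta_*)\le2\xi$, whence

$$\Gamma(\widehat\eta)+C_2\widehat\eta\le2\xi+C_2\eta_*.$$

If $\widehat\eta\ge\eta_*$, the loss of $\widehat\gamma_{\widehat\eta}$ is at most $C_2\widehat\eta+\xi$. Otherwise it is at most $\Gamma(\widehat\eta)+2C_2\eta_*+\|\widehat\gamma_{\eta_*}-\gamma\|$. In both cases it is at most $4C_2\eta_*+3\xi$. ■

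**Proof of Theorem 2** – Let $\eta=c_0n^{-r_3}$, where the constant $c_0>0$ will be chosen small. Put $a_n=\lfloor Nh_n\rfloor$ and $M=(2a_n+1)^d$. Each ball contains at most $M$ sites.

Suppose first that $M\le\eta^{-2-1/\beta}$. Consider the two models in which all sites have law $F_0$, or all have law $F_\eta$. By Lemma 6 i), the divergence between the laws of the responses in any ball is at most $C$. The two-point bound (Tsybakov, 2009, Theorem 2.2), summed over the sites, shows that the maximal risk is at least $\eta/C$.

Suppose now that $M>\eta^{-2-1/\beta}$. Fix a small $\vartheta$ and put $\pi=\eta m_\eta^{\kappa-1}/\vartheta\asymp\eta^{1+(1-\kappa)/\beta}$. Then $\pi\to0$ and $\pi M\to\infty$. For large $n$, the integer $w=\lceil(2\pi M)^{1/d}\rceil$ is at most $a_n$.

Choose $\lfloor N/(4a_n)\rfloor^d$ disjoint cubes of side $4a_n$ sites. The *core* of such a cube consists of the sites whose positions in it lie between $a_n+1$ and $2a_n$ in every direction. Let $E'$ be the union of the cores. Since $h_n\le1/8$, we have $|E'|\ge8^{-d}n$.

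In each core, fix a subcube of side $w$. Let $\nu$ be binomial with parameters $(M,\pi)$, conditioned on $\nu\le2\pi M$. Let $D$ consist of the first $\nu$ sites of each subcube in lexicographic order. Then $|D|\le2\pi n$.

We check **(A.3)** for a shift of $a$ sites. Each cluster meets at most $w^{d-1}$ lines parallel to $e_i$, each time in an interval of length at most $w$. It therefore produces at most $2\min(a,w)w^{d-1}\le2a^{sp}w^{d-sp}$ non-zero terms, because $sp\le1$. There are at most $n/M$ clusters, so the left-hand side of **(A.3)** is at most

$$Ca^{sp}\pi^{1-\sigma}M^{-\sigma}\le Ca^{sp}\eta^{(1-\sigma)(1+(1-\kappa)/\beta)+\sigma(2+1/\beta)}=Ca^{sp}\eta^{\sigma/r_3}=Cc_0^{\sigma/r_3}(a/N)^{sp}.$$

For small $c_0$, **(A.3)** holds, and both models are in $\mathcal C$ by Lemma 7 i).

The ball around a site of $E'$ contains exactly $M$ sites, of which exactly $\nu$ belong to $D$. If this number were binomial without conditioning, the order statistics in the ball would be those of an independent sample from the mixture (11), under both models. The conditioning changes their laws by $o(1)$ in total variation. Lemma 7 ii) then gives a maximal risk of at least $\eta/C$. ■

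**Proof of Proposition 1** – The bound with $r_1$ was established on $\mathcal C_u$ in the proof of Theorem 1 ii). Note that $\sigma/r_4=(1-\kappa)(1+1/\beta)$. If $r_4<r_1$, it follows that $\sigma<1$.

Repeat the argument for $r_2$ with the same $\pi$, but with $\vartheta=\vartheta_0m_\eta^{-\kappa\beta}$, where $\vartheta_0$ is a small constant. By (12) with $\beta'=\beta$, the law $G_0$ now satisfies $R(v)\le Av^\rho$, so both models belong to $\mathcal C_u$. The relation $\eta m_\eta^{\kappa-1}=\vartheta\pi$ becomes $\eta^{(1-\kappa)(1+1/\beta)}\asymp n^{-\sigma}$, that is $\eta\asymp n^{-r_4}$. ■
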